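\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tn}{\nabla_{\mathbf t}}
\newcommand{\dy}{\,\mathrm dy}
\newcommand{\doy}{\,\mathrm do}
\newcommand{\dmu}{\,\mathrm d\mu}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of tangential regularity\\
for the deformed cell problem of a plasmonic crystal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short proof of the theorem of Bezbaruah, Maier and
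  Wollner on well-posedness and regularity of the deformed cell problem of
  a plasmonic crystal. For a smooth closed interface, uniformly dissipative
  Lipschitz coefficients, and a deformation gradient of class $H^1$ in the
  bulk and on the interface, the tangential gradient of the corrector is of
  class $H^1$ in the bulk and on the interface. The proof rests on one
  energy inequality. A corrector transported by a tangential flow solves a
  cell problem with nearby data, so regularity follows from stability in
  the data. We also give the dependence of the constant on the ellipticity
  bound and the frequency, and show that neither dependence can be dropped.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

A plasmonic crystal is a periodic array of conducting sheets, such as
graphene, in a dielectric host. When the period is small, its optical
response is governed by an effective permittivity, which is computed from
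the solution of a cell problem \cite{AS,MMM}. Bezbaruah, Maier and Wollner
\cite{BMW} optimize this permittivity by deforming the sheets. Their main
analytical result is that the deformed cell problem is well-posed and that
its solution has an additional tangential derivative
\cite[Theorems~2.9, 2.10 and~2.13]{BMW}. The aims of this note are to
\begin{itemize}
  \item derive well-posedness and regularity from a single energy
    inequality, treating bulk and interface together;
  \item determine how the constant in the regularity estimate depends on
    the ellipticity bound and on the frequency.
\end{itemize}

\subsection{Cell problem and regularity estimate}

Let $Y$ be the periodic reference cell, $\Sigma\subset Y$ the reference
interface, $\omega>0$ the frequency, and $F$ the gradient of the
deformation. The corrector $\chi_i$ satisfies
\begin{equation}
  \label{eq:cell}
  \int_Y\hat\eps\,(F^Te_i+\nabla\chi_i)\cdot\overline{\nabla\varphi}\dy
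  -\frac1{\im\omega}\int_\Sigma\hat\sigma\,(F^Te_i+\tn\chi_i)\cdot
  \overline{\tn\varphi}\doy=0
\end{equation}
for all test functions $\varphi$. Here $\tn$ is the tangential gradient, and
the transformed permittivity $\hat\eps$ and surface conductivity
$\hat\sigma$ obey $\Im\hat\eps\ge\alpha$ and $\Re\hat\sigma\ge\alpha$ for
some $\alpha>0$. Set
\begin{equation}
  \label{eq:R}
  R_i:=\|\hat\eps\|^2_{W^{1,\infty}(Y)}\|F^Te_i\|^2_{H^1(Y)}
  +\frac1\omega\|\hat\sigma\|^2_{W^{1,\infty}(\Sigma)}
  \|F^Te_i\|^2_{H^1(\Sigma)}.
\end{equation}
Suppose that $\Sigma$ is smooth and closed, that $\tn$ is smoothly extended
to $Y$, and that the norms in \eqref{eq:R} are finite. The regularity
theorem \cite[Theorem~2.13]{BMW} is the estimate
\begin{equation}
  \label{eq:BMW}
  \|\nabla\tn\chi_i\|^2_{L^2(Y)}+\frac1\omega\|\tn\tn\chi_i\|^2_{L^2(\Sigma)}
  \le C\max\Big\{\|\hat\eps\|^2_{W^{1,\infty}(Y)},
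  \frac1\omega\|\hat\sigma\|^2_{W^{1,\infty}(\Sigma)}\Big\}\,R_i.
\end{equation}
We prove it with $C=C_0\,\alpha^{-4}\max\{1,\omega\}$, where $C_0$ depends
only on $\Sigma$ and the extension. The statement in \cite{BMW} does not
list the fixed parameters $\alpha$ and $\omega$ among the arguments of $C$.
Section~\ref{sec:constant} shows that $C$ has to depend on both.

\subsection{Transport approach}

Let $T_h$ be the flow of a vector field tangent to $\Sigma$. It maps both
the cell and the interface onto themselves. By a change of variables,
$\chi_i\circ T_h$ is therefore the exact solution of a cell problem on the
same geometry, with data that differ from the original data by $O(h)$. The
inequality that proves uniqueness then bounds $(\chi_i\circ T_h-\chi_i)/h$
in the energy norm, and letting $h\to0$ gives the theorem. Besides
elementary facts about flows and Sobolev spaces, only the Lax--Milgram lemma
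is used.

\subsection{Past works}

The undeformed cell problem and its well-posedness are due to Amirat and
Shelukhin \cite{AS} and to Maier, Margetis and Mellet \cite{MMM}. Its
interface condition is of Ventcel type. Regularity for related boundary
value problems is studied in \cite{KCDQ,NLM}.

The proof of \eqref{eq:BMW} in \cite[Appendix~B]{BMW} adapts Nirenberg's
difference quotients \cite{Nirenberg}, and we take the flow $T_h$ from
there. That proof constructs a pair of adjoint difference operators,
establishes summation by parts and a product rule for them, and bounds the
gradient of the Jacobian through the second variational equation of the
flow. It then tests with a second difference of the corrector, and estimates
and absorbs the commutators of the difference operators with $\nabla$ and
$\tn$. None of these steps occurs below. We also do without two assertions
used there that do not follow from the hypotheses: that the surface and
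volume Jacobians of $T_h$ coincide, and that $\Re\hat\eps$ and
$\Im\hat\sigma$ are elliptic.

The principle that well-posedness and a tangential flow together yield
regularity is known. Gro\ss e and Nistor \cite[Section~7.1]{GN} use it for
boundary value problems. Labrunie, Mohsen and Nistor
\cite[Lemma~2.25]{LMN} formulate it in terms of semigroups and their
generators, and apply it to classical transmission problems. Pulling a
variational problem back along a flow is also the usual way to compute
material derivatives \cite{SZ}. Our contribution is a direct form of this
argument for the coupled problem \eqref{eq:cell}. It needs only a Lipschitz
bound on the transported data, so neither the operator nor the equation is
ever differentiated.

\subsection{Paper organization}

Section~\ref{sec:problem} sets up the cell problem, proves the energy
inequality, and states the regularity theorem, whose proof is in
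Appendix~\ref{app:regularity}. Section~\ref{sec:constant} contains two
examples concerning the constant; the proof does not use them.
Section~\ref{sec:conclusion} concludes.


\section{Problem description}
\label{sec:problem}

We first recall the deformed cell problem and then write its bulk and
surface parts as one integral. All functions live on the reference
configuration, so we keep the hats of \cite{BMW} only on the material
tensors.

\subsection{Background: Function spaces}

Let $Y=\R^n/\Z^n$ with $n\ge2$; in \cite{BMW}, $n=3$. All Sobolev spaces on
$Y$ are thus periodic. Let $\Sigma\subset Y$ be a compact, smooth, embedded
hypersurface, possibly with boundary, with unit normal $\pm\nu$ and
tangential projection $\Pi=I-\nu\nu^T$. Functions are complex-valued,
gradients of scalars are columns, and the dot product is bilinear. The
energy space is
\[
  H:=\{v\in H^1(Y)\;:\;v|_\Sigma\in H^1(\Sigma)\}.
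\]

\subsection{Deformed cell problem}
\label{subsec:deformed}

Let $y\mapsto y+q(y)$ be a Lipschitz deformation of $Y$, and put
$F=I+\nabla q$ and $J=\det F$. As in \cite{BMW}, we assume that $|F|\le L$
and $J\ge\delta>0$ almost everywhere in $Y$ and on $\Sigma$. The material
tensors $\eps$ and $\sigma$, evaluated at $y+q(y)$, are bounded and have
symmetric real and imaginary parts. They satisfy $\Im\eps\ge\alpha_0>0$ and,
on vectors tangent to the deformed interface, $\Re\sigma\ge\alpha_0$.

Let $Q$ be the orthogonal projection onto the deformed tangent plane, and
set $B=QF^{-T}$. Since $F^{-T}\nu$ is normal to that plane, $B=B\Pi$. In
reference coordinates the electric field is $F^{-T}(F^Te_i+\nabla\chi_i)$,
its tangential part is $B(F^Te_i+\tn\chi_i)$, and the volume and surface
elements are $J\dy$ and $J|F^{-T}\nu|\doy$. The deformed cell problem
therefore asks for $\chi_i\in H$ such that \eqref{eq:cell} holds for all
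$\varphi\in H$, with
\[
  \hat\eps=JF^{-1}\eps F^{-T},\qquad
  \hat\sigma=J|F^{-T}\nu|\,B^T\sigma B.
\]
We have $|F^{-T}\xi|\ge|\xi|/L$ for all $\xi\in\C^n$. If $\xi=\Pi\xi$, then
$B\xi\cdot F\bar\xi=|\xi|^2$, so also $|B\xi|\ge|\xi|/L$. Hence the
transformed tensors are bounded and satisfy
\begin{equation}
  \label{eq:elliptic}
  \Im(\hat\eps\xi\cdot\bar\xi)\ge\alpha|\xi|^2,\qquad
  \Re(\hat\sigma\xi\cdot\bar\xi)\ge\alpha|\Pi\xi|^2,\qquad
  \hat\sigma=\Pi\hat\sigma\Pi
\end{equation}
for all $\xi\in\C^n$, for instance with
$\alpha=\alpha_0\delta\min\{L^{-2},L^{-3}\}$.

\begin{remark}
  The theorems below hold for all bounded tensors with
  \eqref{eq:elliptic}. In \cite[(2.13) and (2.15)]{BMW} the surface term is
  written by means of an orthonormal tangent frame $\tau_k$ and the vectors
  $t_k=F\tau_k/|F\tau_k|$. Read literally, those formulas replace $B$ by
  $\sum_kt_k\tau_k^T/|F\tau_k|$ and $\sum_kt_k^*\tau_k^T/|F\tau_k|^2$,
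  respectively, where $(t_k^*)$ is the basis dual to $(t_k)$. Both matrices
  are real and bounded, vanish on $\nu$, and are bounded below on tangent
  vectors. So \eqref{eq:elliptic} holds for them too, with another
  $\alpha>0$.
\end{remark}

Now let $M$ be the \emph{disjoint} union of $Y$ and $\Sigma$. Define a
measure $\mu$, a gradient $D$, a projection $\Pi$ and a coefficient $A$ on
$M$ by
\[
  (\mathrm d\mu,\,D,\,\Pi,\,A):=
  \begin{cases}
    (\mathrm dy,\ \nabla,\ I,\ \hat\eps)&\text{on }Y,\\
    (\omega^{-1}\mathrm do,\ \tn,\ \Pi,\ \im\hat\sigma)&\text{on }\Sigma.
  \end{cases}
\]
All norms on $M$ refer to $\mu$, and $\|\cdot\|$ is the norm of $L^2(M)$.
By pairing each function with its trace, we regard $H$ as a closed subspace
of $H^1(M)$. Condition \eqref{eq:elliptic} says that $A=\Pi A\Pi$ and
$\Im(A\xi\cdot\bar\xi)\ge\alpha|\Pi\xi|^2$. With $u=\chi_i$ and
$f=AF^Te_i$, problem \eqref{eq:cell} becomes
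\begin{equation}
  \label{eq:weak}
  \int_M(A\,Du+f)\cdot\overline{D\varphi}\dmu=0
  \qquad\text{for all }\varphi\in H.
\end{equation}

\subsection{Well-posedness, dependence on the data and regularity}

\begin{theorem}[Well-posedness and stability]
  \label{thm:stability}
  Let $\hat\eps$, $\hat\sigma$ be bounded and satisfy \eqref{eq:elliptic},
  and let $f\in L^2(M)$. Then \eqref{eq:weak} has a solution $u\in H$,
  unique up to a constant, and $\alpha\|Du\|\le\|f\|$. If $u'\in H$ solves
  \eqref{eq:weak} with any other data $A'\in L^\infty(M)$, $f'\in L^2(M)$,
  then
  \begin{equation}
    \label{eq:stability}
    \alpha\|D(u'-u)\|\le\|A'-A\|_{L^\infty(M)}\|Du'\|+\|f'-f\|.
  \end{equation}
\end{theorem}

\begin{proof}
  By the Poincar\'e and trace inequalities, $\|Dv\|$ is a Hilbert norm on
  $H/\C$. The form $a(u,v)=\int_MA\,Du\cdot\overline{Dv}\dmu$ is bounded,
  and $|a(v,v)|\ge\Im a(v,v)\ge\alpha\|Dv\|^2$. By the Lax--Milgram lemma,
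  such a form represents every bounded antilinear functional, so a solution
  exists. Subtracting the two equations and testing with $w=u'-u$ gives
  \[
    a(w,w)=-\int_M\big((A'-A)Du'+f'-f\big)\cdot\overline{Dw}\dmu,
  \]
  and \eqref{eq:stability} follows by Cauchy--Schwarz. Equal data give
  uniqueness, and the choice $u'=0$, $f'=0$ gives $\alpha\|Du\|\le\|f\|$.
\end{proof}

For $f=AF^Te_i$ this contains \cite[Theorems~2.9 and~2.10]{BMW}, the latter
with constant $\alpha^{-2}$.

\begin{remark}
  If $\eps$ and $\sigma$ are Lipschitz functions on $Y$, then $A$ and $f$
  are pointwise Lipschitz functions of $(q,F)$ on the set $|F|\le L$,
  $J\ge\delta$. Thus \eqref{eq:stability} bounds the difference of two
  correctors by a multiple of
  $\|q'-q\|_{L^\infty(M)}+\|F'-F\|_{L^\infty(M)}$. The separate dependence
  result \cite[Theorem~2.11]{BMW} is printed without the second term,
  although $\hat\eps$ involves $\nabla q$. We neither claim nor use it in
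  that form.
\end{remark}

To give $\tn$ a meaning in the bulk, fix a smooth field
$P:Y\to\R^{n\times n}$ with $P=I-\nu\nu^T$ on $\Sigma$, and set
$\tn v:=P\nabla v$ in $Y$. The extended tangential fields $\tau_k$ assumed in
\cite{BMW} correspond to $P=\sum_k\tau_k\tau_k^T$. A field $P$ exists even if
$\Sigma$ has no global tangent frame, as is the case for a sphere in three
dimensions.

\begin{theorem}[Regularity]
  \label{thm:regularity}
  Let $\partial\Sigma=\emptyset$. Let $\hat\eps\in W^{1,\infty}(Y)$ and
  $\hat\sigma\in W^{1,\infty}(\Sigma)$ satisfy \eqref{eq:elliptic}, and let
  $F^Te_i$ be of class $H^1$ on $Y$ and on $\Sigma$. Then $\tn\chi_i$ is of
  class $H^1$ on $Y$ and on $\Sigma$, and
  \begin{equation}
    \label{eq:regularity}
    \|\nabla\tn\chi_i\|^2_{L^2(Y)}
    +\frac1\omega\|\tn\tn\chi_i\|^2_{L^2(\Sigma)}
    \le\frac{C_0}{\alpha^4}\max\Big\{\|\hat\eps\|^2_{W^{1,\infty}(Y)},
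    \|\hat\sigma\|^2_{W^{1,\infty}(\Sigma)}\Big\}\,R_i,
  \end{equation}
  where $C_0$ depends only on $\Sigma$ and $P$. In particular,
  \eqref{eq:BMW} holds with $C=C_0\,\alpha^{-4}\max\{1,\omega\}$.
\end{theorem}

Summing over $i$ gives the estimate for the vector of correctors. We prove
Theorem~\ref{thm:regularity} in Appendix~\ref{app:regularity}.


\section{Illustrations: Dependence of the constant}
\label{sec:constant}

The following examples show that the factors $\alpha^{-4}$ and
$\max\{1,\omega\}$ are inherent in \eqref{eq:BMW}.

\subsection{Influence of the ellipticity bound}

Multiplying $\eps$ and $\sigma$ by $\lambda>0$ leaves $\chi_i$ unchanged. It
multiplies $\alpha$ by $\lambda$, and the expression following $C$ in
\eqref{eq:BMW} by $\lambda^4$. So no other power of $\alpha$ can replace
$\alpha^{-4}$.

\subsection{Influence of the frequency}

Fix $0<\beta<\frac12$. For each $\omega\ge4$ we construct Lipschitz
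coefficients with $\alpha=1$, on a fixed geometry, for which \eqref{eq:BMW}
forces $C\ge c\,\omega^{1-2\beta}$. Constants in this subsection may depend
on $\beta$ but not on $\omega$.

Take $n=3$, coordinates $|y_j|\le\frac12$, $q=0$, $\Sigma=\{y_2=0\}$ and
$P=I-e_2e_2^T$. Put $z=\omega^{-1}+|y_2|+\im y_1$ and $V=\Im z^\beta$. On
$\Sigma$, with $\theta=\arg z$, let
\[
  b:=\frac{2\Re z^\beta}{\beta\Re z^{\beta-1}}
  =\frac{2|z|\cos(\beta\theta)}{\beta\cos((1-\beta)\theta)}\ge\frac1\omega,
  \qquad
  Sv:=[\partial_2v]+\partial_1(b\,\partial_1v),
\]
where $[\,\cdot\,]$ is the upper minus the lower trace. The function $b$ is
even in $y_1$, homogeneous of degree one in $z$, and smooth for
$|\theta|\le\pi/2$. Its periodic extension is therefore bounded in
$W^{1,\infty}(\Sigma)$ uniformly in $\omega$. The function $V$ is harmonic
off $\Sigma$, and $SV=0$ because
$[\partial_2V]=2\beta\Im z^{\beta-1}=-2\partial_1\Re z^\beta$ and
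$b\,\partial_1V=2\Re z^\beta$.

Choose an even $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on
$[-\frac14,\frac14]$, and set
\[
  W=\zeta(y_1)\zeta(y_2)V,\qquad
  v=W-\tfrac12|y_2|\,\zeta(y_2)\,(SW)(y_1),\qquad
  g=-\int_{-1/2}^{y_1}\Delta v(s,y_2)\,\mathrm ds,
\]
with the Laplacian taken off $\Sigma$. Then $Sv=0$, and $v=V$ for
$|y_1|,|y_2|\le\frac14$. The function $\Delta v$ vanishes on that square, has
uniformly bounded derivatives on each side of $\Sigma$, and is odd in $y_1$
and even in $y_2$. Hence $g$ is periodic and uniformly bounded in
$W^{1,\infty}(Y)$. Define
\[
  \hat\eps=\im I+\sqrt\omega\,g\,(e_1e_3^T+e_3e_1^T),\qquad
  \hat\sigma=\omega b\,\Pi,\qquad
  \chi_3=-\im\sqrt\omega\,v.
\]
Then \eqref{eq:elliptic} holds with $\alpha=1$. None of these functions
depends on $y_3$, so integration by parts turns the left side of
\eqref{eq:cell} into
\[
  -\sqrt\omega\int_{Y\setminus\Sigma}(\Delta v+\partial_1g)\,\bar\varphi\dy
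  -\sqrt\omega\int_\Sigma(Sv)\,\bar\varphi\doy=0.
\]
Thus $\chi_3$ is the corrector. The maximum in \eqref{eq:BMW} and $R_3$ are
both $O(\omega)$. By scaling, the left side of \eqref{eq:BMW} is at least
\[
  \omega\int_{0<y_1,y_2<1/\omega}|\partial_1^2V|^2\dy=c\,\omega^{3-2\beta},
  \qquad c>0.
\]
This proves the claim. Since $\beta$ can be arbitrarily small, no lower
power of $\max\{1,\omega\}$ suffices.


\section{Conclusion}
\label{sec:conclusion}

Uniqueness, the a priori bound and the dependence on the data for the
deformed cell problem are all instances of inequality \eqref{eq:stability}.
For a smooth closed interface, Lipschitz coefficients and $H^1$ forcing,
tangential regularity is a further instance, in which the second solution is
the first one transported along the interface.


\appendix
\section{Proof of Theorem~\ref{thm:regularity}}
\label{app:regularity}

We estimate one directional derivative at a time. In this step $\Sigma$ may
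have a boundary, as in \cite[Appendix~B]{BMW}.

\begin{proposition}
  \label{prop:direction}
  Let $\eta:Y\to\R^n$ be smooth and tangent to $\Sigma$ and to
  $\partial\Sigma$. Assume \eqref{eq:elliptic}, $A\in W^{1,\infty}(M)$ and
  $f=\Pi f\in H^1(M)$, and let $u\in H$ solve \eqref{eq:weak}. Then
  $\eta\cdot Du\in H$ and
  \begin{equation}
    \label{eq:direction}
    \alpha\|D(\eta\cdot Du)\|
    \le C\big(\|A\|_{W^{1,\infty}(M)}\|Du\|+\|f\|_{H^1(M)}\big),
  \end{equation}
  where $C$ depends only on $\Sigma$ and $\eta$.
\end{proposition}

\begin{proof}
  Let $T_h$, $0\le h\le1$, be the flow of $\eta$. By tangency it is a smooth
  family of diffeomorphisms of $Y$ and of $\Sigma$, hence of $M$.
  Composition with $T_h$ maps $H$ onto $H$, and it changes the $L^p(M)$
  norms of a function and of its gradient by a bounded factor at most. This
  factor does not involve $\omega$, because the weight in $\mu$ is constant
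  on $Y$ and on $\Sigma$. For $v\in H^1(M)$ we have
  \begin{equation}
    \label{eq:ftc}
    \frac{v\circ T_h-v}{h}=\frac1h\int_0^h(\eta\cdot Dv)\circ T_s\,\mathrm ds;
  \end{equation}
  this is clear for smooth $v$ and extends by density. So the quotient is
  bounded in $L^p(M)$ by $C\|Dv\|_{L^p(M)}$ for $p=2,\infty$, and it tends
  to $\eta\cdot Dv$ in $L^2(M)$ as $h\to0$.

  \emph{Transport.} Let $\rho_h$ be the Jacobian of $T_h$ on $M$, that is,
  the volume Jacobian on $Y$ and the surface Jacobian on $\Sigma$. With
  $\nabla T_h$ the $n\times n$ derivative of the flow, the chain rule reads
  \[
    (Dv)\circ T_h=K_h\,D(v\circ T_h),\qquad
    K_h:=(\Pi\circ T_h)(\nabla T_h)^{-T}.
  \]
  Substitute $y\mapsto T_h(y)$ in \eqref{eq:weak}. As $\varphi\circ T_h$
  ranges over all of $H$, the function $u_h:=u\circ T_h$ solves
  \eqref{eq:weak} with data
  \[
    A_h=\rho_hK_h^T(A\circ T_h)K_h,\qquad f_h=\rho_hK_h^T(f\circ T_h).
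  \]

  \emph{Comparison.} By smoothness, $\rho_h=1+O(h)$ and $K_h=\Pi+O(h)$
  uniformly on $M$. Since $A=\Pi A\Pi$ and $f=\Pi f$, applying
  \eqref{eq:ftc} to the entries of $A$ and $f$ gives
  \[
    \|A_h-A\|_{L^\infty(M)}\le Ch\|A\|_{W^{1,\infty}(M)},\qquad
    \|f_h-f\|\le Ch\|f\|_{H^1(M)}.
  \]
  Inequality \eqref{eq:stability} with $u'=u_h$, together with
  $\|Du_h\|\le C\|Du\|$, now yields
  \[
    \alpha\Big\|D\,\frac{u_h-u}{h}\Big\|
    \le C\big(\|A\|_{W^{1,\infty}(M)}\|Du\|+\|f\|_{H^1(M)}\big).
  \]
  The quotients $(u_h-u)/h$ are thus bounded in the Hilbert space $H$, and
  they converge to $\eta\cdot Du$ in $L^2(M)$. They therefore converge to
  it weakly in $H$, and \eqref{eq:direction} follows by weak lower
  semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
  Each row $\eta_j$ of $P$ is tangent to $\Sigma$, and
  $\eta_j\cdot D\chi_i$ is the $j$th component of $\tn\chi_i$, on $Y$ as
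  well as on $\Sigma$. Apply Proposition~\ref{prop:direction} with
  $\eta=\eta_j$ and $f=AF^Te_i$. Since $\alpha\|D\chi_i\|\le\|f\|$ and
  $\alpha\le\|A\|_{L^\infty(M)}$, squaring and summing over $j$ gives
  \[
    \|D\tn\chi_i\|^2\le C\alpha^{-4}\,\|A\|^2_{W^{1,\infty}(M)}\,
    \|f\|^2_{H^1(M)}.
  \]
  By the product rule $\|f\|^2_{H^1(M)}\le CR_i$, and we obtain
  \eqref{eq:regularity}. Finally, \eqref{eq:BMW} follows from
  $\max\{s,t\}\le\max\{1,\omega\}\max\{s,t/\omega\}$ for $s,t\ge0$.
\end{proof}


\end{document}
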